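\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\Hk}{\mathcal H}
\newcommand{\Oh}{\mathcal O}
\newcommand{\bK}{\mathbf K}
\newcommand{\one}{\mathbf 1}

\title{Bayesian Optimization with Expected Improvement:\\
Square-Root Regret and Its Heavy Tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected improvement (EI) is a standard acquisition function in Bayesian
optimization. We study the unmodified noisy algorithm, GP-EI, when the objective
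is drawn from the Gaussian process prior and the incumbent is the best posterior
mean, over the domain or over the sampled points. Wang, Wang, Ng and Petra gave
cumulative regret bounds $\tilde\Oh(T^{3/4})$ for the squared exponential kernel
and $\tilde\Oh(T^{(3\nu+2d)/(4\nu+2d)})$ for Mat\'ern kernels. We prove that
$R_T=\Oh(\sqrt T)$ at every fixed confidence level, with no logarithmic factor.
This holds for both incumbents, for the squared exponential kernel and every
Mat\'ern kernel, on every compact domain. More precisely,
$\Pb(R_T>\lambda\sqrt T)\le\mathrm{polylog}(\lambda)/\lambda$ uniformly in $T$.
We also prove that, on domains with nonempty interior, the expected regret is
\emph{not} $\Oh(\sqrt T)$. For Mat\'ern kernels it is at least of order
$\sqrt T(\log T)^{d/(2\nu)}$ infinitely often. Thus the tail exponent is exact,
and the $p$th moment of $R_T/\sqrt T$ is bounded if and only if $p<1$.
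\end{abstract}

\section{Introduction}
Bayesian optimization (BO) uses a probabilistic model to decide where to evaluate
an expensive function. The problem is
\begin{equation}
 \underset{x\in C}{\text{minimize}}\ \ f(x),
\end{equation}
where $C\subset\R^d$ is compact and $f$ can only be observed with noise. The
model is usually a Gaussian process (GP). A common sampling rule maximizes the
expected improvement (EI) over a reference value, called the incumbent
\cite{jones}. The resulting algorithm, GP-EI, has no exploration parameter.

Its theory has developed along two lines. The first concerns convergence and
simple regret without noise \cite{vazquez,bull}. The second concerns the
cumulative regret $R_T$, in the framework of \cite{srinivas}. Most results of
the second kind change the algorithm. They inflate the posterior variance
\cite{wdf,tranthe}, add an evaluation cost \cite{hu}, or draw the incumbent at
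random \cite{takenoEI}. For noise-free objectives in a reproducing kernel
Hilbert space (RKHS), EI can have linear regret, and a nugget makes the regret
sublinear \cite{ego}.

The closest work is that of Wang, Wang, Ng and Petra \cite{wwnp}, who analyze
unmodified GP-EI when $f$ is drawn from the prior. They consider in particular
the best posterior mean incumbent (BPMI) and the best sampled posterior mean
incumbent (BSPMI). At a fixed confidence level their bounds for BPMI are
\begin{equation}\label{eq:old}
 \Oh\big(T^{\frac34}\log^{\frac{d+2}2}T\big)\quad\text{and}\quad
 \Oh\big(T^{\frac{3\nu+2d}{4\nu+2d}}\log^{\frac{4\nu+d}{4\nu+2d}}T\big)
\end{equation}
for the squared exponential (SE) kernel and for Mat\'ern kernels with
$\nu>\frac12$, assuming that $f$ is Lipschitz. Their bounds for BSPMI have an
extra factor $\sqrt{\log T}$.

Better rates are known for other algorithms in this setting. For smooth priors
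and $d=1$, Scarlett \cite{scarlett} obtained $\Oh(\sqrt{T\log T})$ by
elimination, and a lower bound $\Omega(\sqrt T)$ in expectation. GP-UCB and
Thompson sampling attain $\Oh(\sqrt T\log T)$ for SE and $\tilde\Oh(\sqrt T)$
for $\nu>2$ at fixed confidence \cite{iwazaki,takenoTS}. The best bounds we know
are those of Zheng \cite{zheng} for a randomized UCB rule. Its expected regret
is $\Oh(\sqrt T\log\log T)$ for SE and $\Oh(\sqrt{T\log T}\log\log T)$ for
$\nu>2$. This leaves two questions. \textit{1) What is the true order of the
regret of GP-EI? 2) Is it the same on a typical run and on average?}

We make three contributions, each valid for both BPMI and BSPMI.
\begin{itemize}
\item First, we prove that
$R_T\le K\delta^{-1}\log^a(e/\delta)\sqrt T$ with probability at least
$1-\delta$, where $K$ and $a$ do not depend on $T$ or $\delta$
(Theorem~\ref{thm:upper}). The result covers SE and all $\nu>0$, and needs no
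Lipschitz assumption. At fixed $\delta$ it improves on \eqref{eq:old} and on all
the upper bounds just quoted. For SE and $\nu>2$, no algorithm has a smaller
order (Proposition~\ref{prop:lower}).
\item Second, we prove that $\E R_T/\sqrt T$ is unbounded for all these kernels
(Theorem~\ref{thm:heavy}), although it is at most polylogarithmic. Hence the
power $\delta^{-1}$ cannot be improved.
\item Third, we show that rare runs with nearly linear regret suffice to cause
this excess. For infinitely many $T$, they have probability at least
$(T\log T)^{-1/2}$ (Corollary~\ref{cor:sharp}).
\end{itemize}
The lower bounds assume that $C$ has nonempty interior.

Section~\ref{se:back} fixes the setting. Section~\ref{se:inst} bounds the
instantaneous regret, and Section~\ref{se:sum} sums the quantities that appear
in those bounds. Section~\ref{se:cum} states the cumulative regret theorems, and
Section~\ref{se:concl} concludes. All proofs are in the appendices.

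\section{Background}\label{se:back}
\subsection{Gaussian process}
Fix a length scale $\ell>0$. The SE kernel is
$k(x,x')=\exp(-|x-x'|^2/2\ell^2)$. The Mat\'ern kernel of smoothness $\nu>0$ is
the stationary kernel with $k(x,x)=1$ and spectral density proportional to
$(2\nu/\ell^2+|\omega|^2)^{-\nu-d/2}$. We write $\Hk$ for the RKHS of $k$ on
$\R^d$.

The observations are $y_t=f(x_t)+\epsilon_t$, with noise variance $\sigma^2$.
Let $\F_t$ be generated by the first $t$ of them, and let $\Pb_t$ and $\E_t$
denote conditioning on $\F_t$. The posterior mean and variance are
\[
 \mu_t(x)=\mathbf k_t(x)^\top(\bK_t+\sigma^2I)^{-1}y_{1:t},\qquad
 \sigma_t^2(x)=1-\mathbf k_t(x)^\top(\bK_t+\sigma^2I)^{-1}\mathbf k_t(x),
\]
where $\bK_t=[k(x_i,x_j)]_{i,j\le t}$ and $\mathbf k_t(x)=[k(x_i,x)]_{i\le t}$.

\subsection{Expected improvement and incumbents}
The two incumbents are
\[
 \xi_t=\min_{x\in C}\mu_t(x)\quad\text{(BPMI)},\qquad
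 \xi_t=\min_{i\le t}\mu_t(x_i)\quad\text{(BSPMI)}.
\]
In either case $x_t^+$ is a point that attains the minimum. Let $\phi$ and
$\Phi$ be the standard normal density and distribution function, and let
$\tau(z)=z\Phi(z)+\phi(z)$. Then
\[
 EI_t(x)=\E_t(\xi_t-f(x))_+
 =\sigma_t(x)\,\tau\Big(\frac{\xi_t-\mu_t(x)}{\sigma_t(x)}\Big).
\]
GP-EI starts from fixed points $x_1,\dots,x_{T_0}\in C$, where $T_0\ge1$. For
$t\ge T_0$ it takes $x_{t+1}\in\arg\max_C EI_t$. Ties are broken by any
measurable rule. For $t\ge T_0$ we use the $\F_t$-measurable quantities
\[
 s_t=\sigma_t(x_{t+1}),\qquad g_t=\mu_t(x_{t+1})-\xi_t,\qquad m_t=EI_t(x_{t+1}).
\]

\subsection{Regret measures and notation}
Put $f^*=\min_Cf$, $r_t=f(x_t)-f^*$ and $R_T=\sum_{t\le T}r_t$. Put
$B=\max_C|f|$. The letters $K,c$ and the symbols $\lesssim,\gtrsim,\asymp$
involve positive constants that may depend on $d$, $C$, the kernel, $\sigma$ and
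$T_0$. The $L^p(\Pb)$ norm is $\|\cdot\|_p$.

\subsection{Assumptions and discretization}
The following assumptions are in force in every statement.
\begin{assumption}
The set $C\subseteq[0,r]^d$ is nonempty and compact, with $r\ge1$.
\end{assumption}
\begin{assumption}
The objective is a continuous version of $GP(0,k)$ on $\R^d$, where $k$ is the
SE kernel or a Mat\'ern kernel with $\nu>0$.
\end{assumption}
\begin{assumption}
The $\epsilon_t$ are i.i.d.\ $\mathcal N(0,\sigma^2)$, with $\sigma>0$, and are
independent of $f$.
\end{assumption}

Our discretization depends on the accuracy required, and not on time. Set
\[
 q=\nu\ \ \text{(Mat\'ern)},\qquad q=12d\ \ \text{(SE)},\qquad p_0=8+4d/q.
\]
An \emph{$h$-cell} is a cube $Q_j=h(j+[0,1]^d)$ with $j\in\Z^d$. For $v>0$ let
\[
 C_v=\{x\in C:f(x)\le f^*+v\},\qquad
 N_v=\#\{v^{1/q}\text{-cells that meet }C_v\}.
\]
Let $\rho_v$ be the largest sup-norm distance between a minimizer of $f$ on $C$
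and a point of $C_v$.

\section{Instantaneous regret upper bounds}\label{se:inst}
For $t\ge T_0$ we start from the identity
\begin{equation}\label{eq:split}
 r_{t+1}=\big[f(x_{t+1})-\mu_t(x_{t+1})\big]+g_t+(\xi_t-f^*).
\end{equation}

\subsection{Technical challenges}
\paragraph{Challenge 1.} EI controls each point separately, but $\xi_t-f^*$
involves the whole domain. A union bound over a fine grid loses a factor that
grows with $t$. We show that, at each accuracy, the number of relevant cells has
bounded moments (Lemma~\ref{lem:geom}). The remaining loss depends only on the
ratio of the accuracy to $m_t$ (Lemma~\ref{lem:cert}).

\paragraph{Challenge 2.} The information gain is of order $\log T$ even for a
single point, so the usual bound on $\sum_ts_t$ cannot give $\sqrt T$. We count
the rounds with $s_t\approx\varepsilon$ separately for each $\varepsilon$, and
measure information from the first such round onward. At that round EI has
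already made the variance small on the near-optimal set
(Theorem~\ref{thm:sum}).

\paragraph{Challenge 3.} To show that $\E R_T$ exceeds $\sqrt T$, we must
estimate probabilities of size about $T^{-1/2}$ without losing a logarithm. We
use a second moment argument over the rounds in which GP-EI explores
(Lemma~\ref{lem:second}).

\subsection{The sample path near its minimum}
On a cube of side $h$, the objective is a polynomial up to an error of order
$h^q$.
\begin{lem}\label{lem:poly}
There is a space of polynomials, of finite dimension $D$, with the following
property. On every cube $Q$ of side $h>0$ we can write $f=P+W$, where $P$ is a
random element of this space, $(f,P)$ is centered Gaussian and independent of
the noise, and $\|\sup_Q|W|\|_2\lesssim h^q$.
\end{lem}
Few such cubes are needed to cover the near-optimal set.
\begin{lem}\label{lem:geom}
\textup{(a)} For all $v,\rho>0$, $\Pb(\rho_v>\rho)\lesssim v\rho^{-\nu}$ for
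Mat\'ern kernels, and $\Pb(\rho_v>\rho)\lesssim v\rho^{-2d-1}$ for SE.
\textup{(b)} $\sup_{v>0}\|N_v\|_{p_0}<\infty$.
\end{lem}
\begin{rem}[Earlier localization results]
Localization near the optimizer underlies \cite{scarlett,iwazaki,takenoTS}.
Zheng \cite{zheng} bounds the expected number of near-optimal cells for smooth
kernels on a cube. Ota \cite{ota} bounds the diameter of the near-optimal set in
the canonical metric. We need higher moments and rough kernels, and give a
separate proof. Its first step is in the spirit of the isolation lemma
\cite{mvv}.
\end{rem}

\subsection{Instantaneous regret bounds for the two incumbents}
The first term of \eqref{eq:split} is $\mathcal N(0,s_t^2)$ under $\Pb_t$. The
next lemma bounds the second term and the movement of the incumbent.
\begin{lem}\label{lem:basic}
For BPMI and BSPMI, and $t\ge T_0$:
\begin{enumerate}
\item[(a)] $s_t\gtrsim t^{-1/2}$ and
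 $m_t\ge\phi(0)\sigma_t(x_t^+)\gtrsim t^{-1/2}$;
\item[(b)] $g_t\le s_t\log^{1/2}\big(s_t^2(1+t/\sigma^2)\big)$;
\item[(c)] $\E\sup_{u\ge t}(\xi_u-\xi_t)\lesssim\E m_t$;
\item[(d)] $\|\sum_{u\ge T_0}(-g_u)_+\|_2\lesssim1$.
\end{enumerate}
\end{lem}
Parts (a) and (b) follow the argument of \cite{wdf,nguyen,wwnp}. We keep the
factor $s_t^2$ inside the logarithm, so the logarithm is bounded when
$s_t\asymp t^{-1/2}$.

The third term of \eqref{eq:split} is handled by the following lemma, which
holds for any sampling rule. Define
\[
 a=\tfrac12(3d/q+D+5),\qquad \psi(\lambda)=\lambda^{-1}\log^a(e+\lambda).
\]
\begin{lem}\label{lem:cert}
There are random variables $V_v$, $v>0$, with $\sup_v\|V_v\|_{p_0}<\infty$ and
the following property. Fix $t$ and $v$, and let $\zeta$ and $\varepsilon>0$ be
$\F_t$-measurable. Almost surely on the event
$\max_{x\in C}\E_t(\zeta-f(x))_+\le\varepsilon$,
\begin{equation}\label{eq:cert}
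 \Pb_t\big(f^*<\zeta-v,\ \text{or some $x\in C$ has $f(x)<\zeta$ and
 $\sigma_t(x)>v$}\big)\le V_v\,\psi(v/\varepsilon).
\end{equation}
\end{lem}
\paragraph{Proof sketch.} Group the points by the size of $\mu_t(x)-\zeta$. A
point with low posterior mean is near-optimal with constant posterior
probability, so Lemma~\ref{lem:geom} limits the number of cells in each group.
On a cell the posterior is nearly finite-dimensional. Its excursion probability
is therefore close to that of a single point, which EI controls.

\section{Summation of the instantaneous bounds}\label{se:sum}
We now sum $s_t$ and $m_t$. The first step is a pathwise counting bound. It uses
the determinant identity of \cite{srinivas} and the finite-rank splitting of
\cite{vakili}, applied to a posterior covariance.
\begin{lem}\label{lem:count}
Let $0<\varepsilon\le1$, $w\ge\varepsilon$ and $\theta\ge T_0$, and put
$\Lambda=\max_{C_w}\sigma_\theta$. Then
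\[
 \#\{t\ge\theta:\ s_t>\varepsilon/2,\ x_{t+1}\in C_w\}
 \lesssim\varepsilon^{-2}N_w\,(w/\varepsilon)^{d/q}\log(e+\Lambda/\varepsilon).
\]
\end{lem}
The trivial bound $\Lambda\le1$ would leave a factor $\log(1/\varepsilon)$.
Lemma~\ref{lem:cert} shows that $\Lambda$ is typically of order $w$, and this
leads to the following result. Put $G_n=\sup_{t\ge n}(\xi_t-f^*)_+$.
\begin{thm}\label{thm:sum}
For BPMI and BSPMI, all $T,n\ge T_0$ and all $\lambda\ge1$,
\begin{align}
 \E\sum_{t=T_0}^T\max\{s_t,m_t\}^{3/2}&\lesssim T^{1/4},\label{eq:sum}\\
 \Pb\big(G_n>\lambda/\sqrt n\big)&\lesssim\psi(\lambda).\label{eq:G}
\end{align}
\end{thm}

\section{Cumulative regret bounds for GP-EI}\label{se:cum}
\subsection{Upper bounds for BPMI and BSPMI}
\begin{thm}\label{thm:upper}
For GP-EI with BPMI or BSPMI there is a constant $K$ such that, for all $T\ge1$
and $\lambda\ge1$,
\[
 \Pb\big(R_T>\lambda\sqrt T\big)\le K\,\frac{\log^a(e+\lambda)}{\lambda}.
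\]
In particular, for every $\delta\in(0,1)$,
$R_T\lesssim\delta^{-1}\log^a(e/\delta)\sqrt T$ with probability at least
$1-\delta$.
\end{thm}
\begin{cor}\label{cor:upper}
We have $\sup_T\E(R_T/\sqrt T)^p<\infty$ for $0<p<1$, and
$\E R_T=\Oh(\sqrt T\log^{a+1}T)$. Almost surely,
$R_T=\Oh\big(\sqrt T\log T(\log\log T)^{a+2}\big)$.
\end{cor}

\subsection{Lower bounds}
For smooth priors the order $\sqrt T$ is optimal. The known lower bounds
\cite{scarlett,zheng} concern the mean, and do not give a bound in probability.
We obtain one by adapting the translation argument of \cite{scarlett}.
\begin{prop}\label{prop:lower}
Let $C$ have nonempty interior, and let $k$ be SE or Mat\'ern with $\nu>2$.
There is $c>0$ such that, for all large $T$, every algorithm satisfies
$\Pb(R_T\ge\sigma\sqrt T/8)\ge c$.
\end{prop}

We next show that the mean regret of GP-EI is of larger order. Fix
$\gamma\in(0,1)$ and put $\eta=\gamma/700$. For $T=2^n$ define
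\[
 \kappa_n=1+T^{-1/2}\,\E\big[R_T\one\{R_T\ge T^{1-\gamma}\}\big].
\]
Call $t\in[T,2T)$ a \emph{$\Delta$-exploration} if
\[
 \Delta\le g_t\le2\Delta,\qquad m_t\le T^{-1/4},\qquad|\xi_t-\xi_T|\le T^{-1/4}.
\]
Let $Y_{n,\Delta}$ be the smaller of $\lceil T^{3\eta}\rceil$ and the number of
$\Delta$-explorations. Frequent exploration forces $\kappa_n$ to be large.
\begin{lem}\label{lem:second}
For every $\Gamma\ge1$ there is $K_{\Gamma,\gamma}$ such that
$\E Y_{n,\Delta}\le K_{\Gamma,\gamma}\,\kappa_n/\Delta^2$ for all large $n$ and
all $\Delta\in[T^{-\eta},\Gamma]$.
\end{lem}
\begin{thm}\label{thm:heavy}
Let $C$ have nonempty interior. For GP-EI with BPMI or BSPMI and every
$\gamma\in(0,1)$,
\[
 \limsup_{T\to\infty}\frac{\E[R_T\one\{R_T\ge T^{1-\gamma}\}]}{\sqrt T}=\infty.
\]
For Mat\'ern kernels, moreover,
\[
 \limsup_{T\to\infty}
 \frac{\E[R_T\one\{R_T\ge T^{1-\gamma}\}]}{\sqrt T(\log T)^{d/(2\nu)}}>0.
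\]
\end{thm}
\paragraph{Proof sketch.} GP-EI samples a point that looks poor only when its
EI is at least of order $T^{-1/2}$. Each such sample thus reveals a contribution
of order $\sqrt T$ to $\E R_T$, and Lemma~\ref{lem:second} shows that these
contributions add up. Since $m_t$ decays polynomially, the posterior variance is
$\Oh(1/\log T)$ on all of $C$. The prior is infinite-dimensional, so this
requires an unbounded number of such samples per doubling of time.

\begin{cor}\label{cor:sharp}
In the setting of Theorem~\ref{thm:heavy}, for $p>0$, we have
$\sup_T\E(R_T/\sqrt T)^p<\infty$ if and only if $p<1$. The bound of
Theorem~\ref{thm:upper} cannot be replaced by $K\lambda^{-\beta}$ with
$\beta>1$. For every $\gamma\in(0,1)$,
$\Pb(R_T\ge T^{1-\gamma})\ge(T\log T)^{-1/2}$ for infinitely many $T$.
\end{cor}

\subsection{Implications}
The factor $\sqrt{\log T}$ between the two incumbents in \cite{wwnp} disappears
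in Theorem~\ref{thm:upper}. This strengthens the case made there for BSPMI,
which is cheaper to compute.

Corollary~\ref{cor:sharp} with $\delta=1/T$ rules out every bound of the form
$T^{\beta}\,\mathrm{polylog}(T/\delta)$, $\beta<1$, with probability $1-\delta$.
The explicit bounds in \cite{wwnp} have this form, with the supremum and the
Lipschitz constant of $f$ treated as fixed constants. That dependence on
$\delta$ therefore cannot hold under the GP prior itself. The rates
\eqref{eq:old} at fixed $\delta$ do hold, by Theorem~\ref{thm:upper}, whose
proof does not use them.

Related effects are known with finitely many arms. EI samples each inferior arm
logarithmically often \cite{ryzhov}. Asymptotically optimal bandit algorithms
can have Cauchy-like regret tails \cite{fan}. The regret of Thompson sampling
depends polynomially on $1/\delta$ in a two-armed example \cite{takenoTS}.

\section{Conclusions}\label{se:concl}
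With either posterior mean incumbent, GP-EI has regret $\Oh(\sqrt T)$ at every
fixed confidence level, and the tail exponent of $R_T/\sqrt T$ is one. Its
expected regret is within a polylogarithmic factor of $\sqrt T$ but is not
$\Oh(\sqrt T)$. We have not determined the exact size of that factor:
Theorem~\ref{thm:heavy} holds along a subsequence, and the exponent $a$ is not
optimized. Proposition~\ref{prop:lower} does not cover $\nu\le2$. The best
observation incumbent, which is also studied in \cite{wwnp}, is not treated
here.

\appendix
\section{Background information}
\paragraph{Normal tails.} For $z\ge0$,
\begin{equation}\label{eq:mills}
 \tau(z)\le z+\phi(0),\quad\tau(-z)\le\phi(z),\quad
 \tau(-z)\asymp\frac{\phi(z)}{(1+z)^2},\quad\Phi(-z)\asymp\frac{\phi(z)}{1+z}.
\end{equation}
The function $\tau$ is increasing, so $\bar\tau(z)=\tau(-z)/z$ decreases from
$\infty$ to $0$ on $(0,\infty)$. If $b>0$ and $b\ge\mu_t(x)-\zeta$, then
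\begin{equation}\label{eq:z}
 b\,\bar\tau\big(b/\sigma_t(x)\big)\le\E_t(\zeta-f(x))_+.
\end{equation}

\paragraph{Posterior variance.} With
$w=(\bK_t+\sigma^2I)^{-1}\mathbf k_t(x)$ we have
$\sigma_t^2(x)=\|k(x,\cdot)-\sum_iw_ik(x_i,\cdot)\|_\Hk^2+\sigma^2|w|^2$. By
Cauchy--Schwarz,
\begin{equation}\label{eq:var}
 u(x)^2\le\sigma_t^2(x)\Big(\|u\|_\Hk^2+\sigma^{-2}\sum_{i\le t}u(x_i)^2\Big)
 \qquad(u\in\Hk).
\end{equation}
Taking $u=k(x,\cdot)$ gives $\sigma_t^2(x)\ge(1+t/\sigma^2)^{-1}$.

\paragraph{Adaptive designs.} For a fixed design let
$\Pi X=X-\E[X\mid y_{1:t}]$. This is an orthogonal projection on the underlying
Gaussian space. Under $\Pb_t$, the process $f-\mu_t$ has the law of $\Pi f$ for
the realized design, regarded as fixed. In Lemma~\ref{lem:poly}, $\Pi P$ lies in
the same space of polynomials as $P$, and Jensen's inequality gives
$\|\sup_Q|\Pi W|\|_2\le2\|\sup_Q|W|\|_2$. So the decomposition of that lemma
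also holds for every posterior error process, with a constant independent of the
design.

\paragraph{Gaussian processes.} We use two standard inequalities for a
continuous centered Gaussian process $X$ \cite{adler}. The Borell--TIS
inequality says that $\Pb(\sup|X|>\E\sup|X|+us)\le e^{-u^2/2}$ for $u\ge0$, if
$X$ is bounded and all its variances are at most $s^2$. In particular $B$ has a
Gaussian tail. Dudley's bound gives $\|\sup_{[0,1]^d}|X|\|_2\le K_{d,\alpha}s$
if, in addition, $\E(X(y)-X(y'))^2\le s^2|y-y'|^{2\alpha}$ with $\alpha>0$. We
also use that the support of a centered Gaussian measure on a separable Banach
space is the closure of its RKHS \cite{vdv}.

For Mat\'ern kernels, $\Hk$ is the Sobolev space $H^{\nu+d/2}(\R^d)$ with an
equivalent norm. For SE, expanding $e^{x\cdot x'/\ell^2}$ shows that $\Hk$
contains every polynomial multiple of $e^{-|x|^2/2\ell^2}$. Sample paths are
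twice continuously differentiable for SE and for $\nu>2$.

\section{Preliminary lemmas and proofs}
\subsection{Proof of Lemma~\ref{lem:poly}}
Write $Q=x_0+h[0,1]^d$ and $F(y)=f(x_0+hy)$. For both kernels the spectral
measure $S$ of $F$ satisfies $S(|\omega|>u)\lesssim h^{2q}u^{-2q}$ for all
$u>0$. Fix an integer $m>q$ and put $\alpha=\min\{q,1\}/2$. Integrating the tail
bound gives
\[
 \int_{|\omega|>1}|\omega|^{2\alpha}\,dS+\int_{|\omega|\le1}|\omega|^{2m}\,dS
 \lesssim h^{2q}.
\]
Split $F=F_0+F_1$ according to the frequencies $|\omega|\le1$ and $|\omega|>1$.
The process $F_0$ is smooth. Both $F_1$ and each partial derivative of $F_0$ of
order $m$ have variance $\lesssim h^{2q}$, and their increments have variance
$\lesssim h^{2q}|y-y'|^{2\alpha}$. By Dudley's bound, their suprema on $[0,1]^d$
have $L^2$ norm $\lesssim h^q$. Take for $P$ the Taylor polynomial of $F_0$ at
$0$ of degree $m-1$, written in the variable $x$. \qed

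\subsection{Proof of Lemma~\ref{lem:geom}}
Part (a) is trivial for $\rho\ge r$. Part (b) is trivial for $v\ge1$, since then
$N_v\le(r+2)^d$.

\paragraph{Mat\'ern kernels: independent cell minima.} Fix a smooth
$\chi:\R^d\to[0,1]$ that equals $1$ on $[0,1]^d$ and is supported in $(-1,2)^d$.
For $0<h\le r$ put $\chi_j(x)=\chi(x/h-j)$. The supports have bounded overlap,
so $\|\sum_j\alpha_j\chi_j\|_{H^m}^2\lesssim h^{d-2m}\sum_j\alpha_j^2$ for each
fixed integer $m\ge0$. H\"older's inequality on the Fourier side extends this to
$m=\nu+d/2$. Thus, for a constant $K_1$,
\begin{equation}\label{eq:bump}
 \Big\|\sum_j\alpha_j\chi_j\Big\|_\Hk^2\le K_1^2h^{-2\nu}\sum_j\alpha_j^2.
\end{equation}
Put $b=h^\nu/K_1$. Call a family of $h$-cells \emph{sparse} if each of them
meets $C$ and their indices differ pairwise by at least $2$ in sup-norm. For
such a family, \eqref{eq:bump} shows that $k-b^2\sum_j\chi_j\otimes\chi_j$ is
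positive semidefinite. Hence, in law,
\[
 f=f_0+b\sum_jZ_j\chi_j,
\]
where the $Z_j$ are independent standard normals, independent of the continuous
process $f_0$. On $Q_j$ we have $\chi_j=1$, and the other bumps of the family
vanish. Given $f_0$, the variables
\[
 X_j=b^{-1}\min_{Q_j\cap C}f
\]
are therefore independent normals of variance one. Almost surely they have no
ties.

\paragraph{Mat\'ern kernels: part (a).} Let $D_h$ be the event that a minimizer
and a point of $C_v$ are at sup-norm distance in $(2h,4h]$. Their cells then
have indices $j$ and $j+l$ with $2\le|l|_\infty\le5$. Fix $l$ and the class of
$j$ modulo $8\Z^d$; there are boundedly many choices. The pairs $(Q_j,Q_{j+l})$
of this type in which both cells meet $C$ together form a sparse family. On
$D_h$, for one of the choices, some pair contains the smallest $X$ of the family
and has $|X_j-X_{j+l}|\le v/b$.

Fix a pair. Condition on $f_0$, on the $X$'s outside the pair, and on
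$X_j+X_{j+l}$. The difference $U=X_j-X_{j+l}$ remains normal with variance $2$.
The pair contains the smallest $X$ exactly when $|U|$ exceeds some threshold.
This event is negatively correlated with $\{|U|\le v/b\}$, which has probability
at most $v/b$. So
\[
 \Pb(\text{the pair contains the minimum},\ |U|\le v/b)
 \le(v/b)\,\Pb(\text{the pair contains the minimum}).
\]
Summing over pairs and choices gives $\Pb(D_h)\lesssim vh^{-\nu}$. Summing over
$h=2^{i-1}\rho\le r$, $i\ge0$, proves (a).

\paragraph{Mat\'ern kernels: part (b).} Take $h=v^{1/\nu}\le1$, so that
$v/b=K_1$. Fix $0<\beta<\min\{1,\nu/(2dp_0)\}$. For an integer $L\ge1$ put
\[
 n=(8L)^d,\qquad y=e^{K_1^2/2\beta}n^{2\beta}.
\]
Consider the $2^d$ partitions of $\Z^d$ into cubic blocks of side $8L$ with
offsets in $\{0,4L\}^d$. If $\rho_v\le Lh$, the indices of the cells meeting
$C_v$ range over at most $4L$ consecutive values in each coordinate. They then
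lie in one block of one of these partitions.

Divide the cells meeting $C$ into $2^d$ sparse families by the parity of their
indices. Suppose that $\rho_v\le Lh$ and $N_v>2^d(1+3y)$. Some family then has
more than $1+3y$ cells meeting $C_v$, and its cell with the smallest $X$ is one
of them. So, for some family and some partition, the following event occurs:
\begin{equation}\label{eq:block}
 \text{the block containing $\min X$ has more than $1+3y$ indices with
 $X_j\le\min X+K_1$.}
\end{equation}
We show that \eqref{eq:block} has probability at most $2e^{-n^\beta}$.

Fix a block. Condition on $f_0$ and on the $X$'s outside the block, and let
$M\in(-\infty,\infty]$ be their minimum. Write $X_{\min}$ for the minimum inside
the block. It suffices to bound the probability of \eqref{eq:block} given
$X_{\min}\le M$. We may assume that the block has more than $n^\beta$ indices of
the family. Choose $u$ with $\sum_j\Pb(X_j\le u)=n^\beta$, the sum being over
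these indices. Then
\[
 \Pb(X_{\min}>u\mid X_{\min}\le M)\le\Pb(X_{\min}>u)\le e^{-n^\beta}.
\]
A shift of the normal density and H\"older's inequality give
$\Pb(X_j\le u+K_1)\le e^{K_1^2/2\beta}\,\Pb(X_j\le u)^{1-\beta}$. There are at
most $n$ terms, so $\sum_j\Pb(X_j\le u+K_1)\le y$.

Now condition on the first index, in a fixed order, with $X_j\le M$. The other
variables stay independent. The earlier ones are conditioned to exceed $M$, and
the later ones are unaffected. So none of their probabilities of being at most
$u+K_1$ increases. By Chernoff's bound, at least $3y$ of them are at most
$u+K_1$ with probability at most $e^{(e-1)y-3y}\le e^{-n^\beta}$. This proves
the bound for \eqref{eq:block}.

Together with (a), we obtain
$\Pb(N_v>KL^{2d\beta})\lesssim L^{-\nu}+e^{-n^\beta}\lesssim L^{-\nu}$ for all
$L$. Since $\nu/(2d\beta)>p_0$, part (b) follows.

\paragraph{The SE kernel.} Use $c\rho$-cells, with $c$ small. Consider two cells
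$Q,Q'$ that contain points $x,x'\in C$ with $|x-x'|_\infty>\rho$. Let $u$ be the
unit vector of $\Hk$ in the direction of $k(x',\cdot)-k(x,\cdot)$. Then
$u(x')-u(x)=(2-2k(x,x'))^{1/2}\gtrsim\rho$, and $u$ is $\ell^{-1}$-Lipschitz.
For small $c$ it follows that $\min_{Q'}u-\max_Qu\gtrsim\rho$.

Write $f=f_0+Zu$, with $Z$ standard normal and independent of $f_0$. The
difference $\min_{Q'\cap C}f-\min_{Q\cap C}f$ increases in $Z$ at rate
$\gtrsim\rho$. It thus lies in $[0,v]$ with probability $\lesssim v/\rho$. There
are $\lesssim\rho^{-2d}$ pairs of cells, which proves (a).

For (b), put $h=v^{1/q}\le1$. We have $N_v\le4^d$ if $\rho_v\le h$, and
$N_v\lesssim h^{-d}$ always. As $q=12d$ and $p_0<9$, we get
$\E N_v^{p_0}\lesssim1+h^{q-2d-1-dp_0}\lesssim1$. \qed

\section{Proofs for Sections~\ref{se:inst} and~\ref{se:sum}}
\subsection{Proof of Lemma~\ref{lem:basic}}
We have $m_t\ge EI_t(x_t^+)=\phi(0)\sigma_t(x_t^+)$, so (a) follows from
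\eqref{eq:var}. If $g_t>0$, then
$\phi(0)(1+t/\sigma^2)^{-1/2}\le m_t\le s_t\phi(g_t/s_t)$, which gives (b).

For $u\ge t$, both incumbents satisfy
$\xi_u\le\mu_u(x_t^+)=\E_uf(x_t^+)$. Doob's $L^2$ inequality gives
$\E_t\sup_{u\ge t}(\xi_u-\xi_t)\le2\sigma_t(x_t^+)$, and (c) follows from (a).

For (d), put $g_t^-=(-g_t)_+$. Since
$\xi_{t+1}\le\min\{\mu_{t+1}(x_t^+),\mu_{t+1}(x_{t+1})\}$, we have
$\E_t\xi_{t+1}\le\xi_t-g_t^-$. Also $|\xi_t|\le\E_tB$. Hence
$\E_t\sum_{u=t}^ng_u^-\le2\E_tB$. For $A=\sum_{t=T_0}^ng_t^-\in L^2$ this yields
\[
 \E A^2\le2\,\E\sum_tg_t^-\sum_{u=t}^ng_u^-\le4\,\E[AB].
\]
So $\|A\|_2\le4\|B\|_2$. Let $n\to\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:cert}}
Put $v_i=2^iv$. With a large constant $K_2$, define
\[
 V_v=K_2\sum_{i\ge0}(i+1)^a2^{-i}\sup_t\E_tN_{3v_i}.
\]
Lemma~\ref{lem:geom} and Doob's inequality give $\sup_v\|V_v\|_{p_0}<\infty$. We
may assume that $v\ge K_0\varepsilon$ for a large constant $K_0\ge2$. Indeed,
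otherwise $V_v\psi(v/\varepsilon)\ge K_2/K_0\ge1$.

Fix the history. Put $g(x)=\mu_t(x)-\zeta$ and $X=\mu_t-f$. Jensen's inequality
gives $g\ge-\varepsilon$ on $C$. Define
\[
 S_i=\{x\in C:g(x)\le v_i\},\quad b_i(x)=\max\{g(x),v_i/2\},\quad
 F_i=\{X(x)>b_i(x)\text{ for some }x\in S_i\}.
\]
Let $z_i$ solve $\bar\tau(z_i)=2\varepsilon/v_i$. By the choice of $K_0$, all
$z_i$ exceed any prescribed constant. From \eqref{eq:mills} and \eqref{eq:z},
\begin{equation}\label{eq:zi}
 \sigma_t(x)\le b_i(x)/z_i,\qquad z_i^2\lesssim\log(v_i/\varepsilon),\qquad
 e^{-z_i^2/2}\lesssim z_i^3\varepsilon/v_i.
\end{equation}

\paragraph{Step 1.} We claim that
\begin{equation}\label{eq:peel}
 \{f^*<\zeta-v_i\}\subseteq\bigcup_{j\ge i}F_j.
\end{equation}
Suppose that no $F_j$ with $j\ge i$ occurs, and let $f(x)<\zeta$, that is,
$X(x)>g(x)$. If $x\in S_j\setminus S_{j-1}$ with $j>i$, then $b_j(x)=g(x)$ and
$F_j$ would occur. Hence $x\in S_i$. Since $F_i$ fails, $X(x)\le v_i/2$. So
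$f(x)\ge\zeta-\varepsilon-v_i/2\ge\zeta-v_i$, which proves the claim.

As $\sigma_t\le v$ on $S_0$, the case $i=0$ of this argument also shows that the
event in \eqref{eq:cert} is contained in $\bigcup_{j\ge0}F_j$.

\paragraph{Step 2.} We claim that
\begin{equation}\label{eq:shell}
 \Pb_t(f^*<\zeta-2v_i)\le\tfrac14\quad\Longrightarrow\quad
 \Pb_t(F_i)\le K\psi(v_i/\varepsilon)\,\E_tN_{3v_i}.
\end{equation}
Each $x\in S_i$ has $\Pb_t(f(x)\le\zeta+v_i)\ge\frac12$. Under the hypothesis,
$\Pb_t(x\in C_{3v_i})\ge\frac14$. So $S_i$ meets at most $4\E_tN_{3v_i}$ cells
of side $(3v_i)^{1/q}$.

Write $z=z_i$. Divide each of these cells into $\lesssim z^{3d/q}$ cubes of side
$h$ with $h^q\le v_iz^{-3}$. Divide the part of $S_i$ in each cube into
$\lesssim z^2$ pieces, on each of which $b\le b_i(x)\le b(1+z^{-2})$ for some
$b\ge v_i/2$.

On one piece, write $X=P+W$ by the posterior form of Lemma~\ref{lem:poly}. The
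$L^2$ norm of $\sup|W|$ is $\lesssim bz^{-3}$. By Borell--TIS,
$\sup|W|\le Kbz^{-2}$ except with probability $e^{-z^2/2}$. By \eqref{eq:zi},
the standard deviation of $P(x)$ on the piece is at most $b(1+Kz^{-2})/z$. We
can write $P(x)=\langle w(x),Z\rangle$ with $Z$ standard normal in $\R^D$, and
then $|w(x)|$ is this standard deviation. If $\sup|W|\le Kbz^{-2}$ and $X>b$
somewhere on the piece, it follows that
\[
 |Z|\ge z\,\frac{1-Kz^{-2}}{1+Kz^{-2}}\ge z-\frac{2K}z.
\]
This has probability $\lesssim z^De^{-z^2/2}$. Summing over the pieces and using
\eqref{eq:zi} gives
$\Pb_t(F_i)\lesssim z^{3d/q+D+5}(\varepsilon/v_i)\,\E_tN_{3v_i}$, which proves
\eqref{eq:shell}.

\paragraph{Step 3.} Let $\Sigma$ be the sum over all $i\ge0$ of the bounds in
\eqref{eq:shell}. Since $\psi(2^i\lambda)\le(i+1)^a2^{-i}\psi(\lambda)$, we have
$4\Sigma\le V_v\psi(v/\varepsilon)$ for large $K_2$.

Let $i_0$ be the least $i\ge0$ satisfying the hypothesis of \eqref{eq:shell}.
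All larger $i$ satisfy it too. If $i_0=0$, the probability in \eqref{eq:cert} is
at most $\Sigma$ by Step 1. If $i_0\ge1$, minimality and \eqref{eq:peel} give
$\frac14<\Pb_t(f^*<\zeta-v_{i_0})\le\Sigma$. The right side of \eqref{eq:cert}
then exceeds one. \qed

\subsection{Proof of Lemma~\ref{lem:count}}
Take $n$ of the counted rounds, $t_1<\dots<t_n$. Let $\bK$ be the posterior
covariance matrix, at time $\theta$, of the realized points $x_{t_i+1}$. Let
$\tilde s_i$ be the posterior standard deviation at $x_{t_i+1}$ for the design
consisting of $x_1,\dots,x_\theta$ and $x_{t_1+1},\dots,x_{t_{i-1}+1}$. This
design is part of $x_1,\dots,x_{t_i}$, so $\tilde s_i\ge s_{t_i}>\varepsilon/2$.
Therefore, for a constant $c_0>0$,
\[
 \log\det(I+\sigma^{-2}\bK)=\sum_i\log(1+\sigma^{-2}\tilde s_i^2)
 \ge c_0n\varepsilon^2.
\]
Cover $C_w$ by $\lesssim N_w(w/\varepsilon)^{d/q}$ cubes on which the remainder
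in the posterior form of Lemma~\ref{lem:poly} has variance at most
$c_0\sigma^2\varepsilon^2/2$. Then $\bK$ is the Gram matrix of $n$ vectors of
norm at most $\Lambda$. Each is within squared distance
$c_0\sigma^2\varepsilon^2/2$ of the span of all the polynomial coefficients.
This span has dimension at most some $M\asymp N_w(w/\varepsilon)^{d/q}$.

Projecting orthogonally onto the span gives $\bK=\bK'+\bK''$ with both terms
positive semidefinite, $\operatorname{rank}\bK'\le M$,
$\operatorname{tr}\bK'\le n\Lambda^2$ and
$\operatorname{tr}\bK''\le c_0n\sigma^2\varepsilon^2/2$. By concavity of
$\log\det$,
\[
 c_0n\varepsilon^2\le\log\det(I+\sigma^{-2}\bK')+\sigma^{-2}\operatorname{tr}\bK''
 \le M\log\Big(1+\frac{n\Lambda^2}{M\sigma^2}\Big)+\frac{c_0n\varepsilon^2}2.
\]
So $y=n\varepsilon^2/M$ satisfies
$y\lesssim\log(1+y)+\log(e+\Lambda/\varepsilon)$. It follows that
$y\lesssim\log(e+\Lambda/\varepsilon)$. \qed

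\subsection{Proof of Theorem~\ref{thm:sum}}
By \eqref{eq:mills}, $m_t\le s_t+(-g_t)_+$. Lemma~\ref{lem:basic}(d) shows that
the rounds with $(-g_t)_+>s_t$ contribute $\Oh(1)$ to \eqref{eq:sum}. Every
other round belongs, for some $\varepsilon\in\{1,\frac12,\frac14,\dots\}$, to
\[
 J_\varepsilon=\{T_0\le t\le T:\ \varepsilon/2<s_t\le\varepsilon,\
 m_t\le2\varepsilon\}.
\]
Fix $\varepsilon$ and put $L=\log(e+\varepsilon^2(1+T/\sigma^2))$. By
Lemma~\ref{lem:basic}(b), $g_t\le L\varepsilon$ on $J_\varepsilon$. Let
$n(w)=\#\{t\in J_\varepsilon:x_{t+1}\in C_w\}$.

\paragraph{Step 1: near-optimal samples.} We show that, for $w\ge\varepsilon$,
\begin{equation}\label{eq:nw}
 \|n(w)\|_2\lesssim\varepsilon^{-2}(w/\varepsilon)^{d/q+1}.
\end{equation}
Let $\theta=\min J_\varepsilon$, which is a stopping time. Put
$\Lambda=\max_{C_w}\sigma_\theta$, with $\Lambda=0$ if $J_\varepsilon$ is empty.
Let $\lambda\ge1$. On $\{\theta=t\}$, Lemma~\ref{lem:basic}(a) gives
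$\sigma_t(x_t^+)\lesssim w$. Since $f^*\le f(x_t^+)$, Chebyshev's inequality
gives $\Pb_t(f^*\ge\xi_t+\lambda w)\lesssim\lambda^{-2}$.

Outside this event, $f<\zeta:=\xi_t+2\lambda w$ on $C_w$. Moreover,
$\E_t(\zeta-f(x))_+\le m_t+2\lambda w\le4\lambda w$ on $C$. Apply
Lemma~\ref{lem:cert} with $v=4\lambda^2w$, and sum over the disjoint events
$\{\theta=t\}$. This gives
\[
 \Pb(\Lambda>4\lambda^2w)\lesssim\lambda^{-2}+\psi(\lambda).
\]
Hence $\|\log(e+\Lambda/\varepsilon)\|_4\lesssim w/\varepsilon$. Now
\eqref{eq:nw} follows from Lemma~\ref{lem:count}, H\"older's inequality and
$\|N_w\|_4\lesssim1$.

\paragraph{Step 2: all samples.} Put $w_i=2^iL\varepsilon$. Let $i_t$ be the
least $i\ge0$ with $\Pb_t(f^*<\xi_t-w_i)\le\frac14$. The event
$\{t\in J_\varepsilon,\ i_t=i\}$ is in $\F_t$. On it,
$\Pb_t(f(x_{t+1})\le\xi_t+w_i)\ge\frac12$, and so
$\Pb_t(x_{t+1}\in C_{2w_i})\ge\frac14$. Let $B_i$ be the event that $i_t=i$ for
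some $t\in J_\varepsilon$. Then
\[
 \E|J_\varepsilon|
 \le4\sum_{i,t}\Pb(t\in J_\varepsilon,\ i_t=i,\ x_{t+1}\in C_{2w_i})
 \le4\sum_i\Pb(B_i)^{1/2}\,\|n(2w_i)\|_2.
\]
For $i\ge1$, Lemma~\ref{lem:cert} gives
$V_{w_{i-1}}\psi(2^{i-2}L)>\frac14$ on $B_i$. Since
$\psi(2^{i-2}L)\lesssim2^{-i/2}$, Markov's inequality yields
$\Pb(B_i)^{1/2}\lesssim2^{-ip_0/4}=2^{-i(2+d/q)}$. With \eqref{eq:nw},
\[
 \E|J_\varepsilon|\lesssim\varepsilon^{-2}L^{d/q+1}.
\]
By Lemma~\ref{lem:basic}(a), $J_\varepsilon$ is empty unless
$\varepsilon\ge cT^{-1/2}$. Summing over these dyadic $\varepsilon$,
\[
 \sum_\varepsilon(2\varepsilon)^{3/2}\,\E|J_\varepsilon|
 \lesssim\sum_\varepsilon\varepsilon^{-1/2}\log^{d/q+1}(e+\varepsilon^2T)
 \lesssim T^{1/4}.
\]
This proves \eqref{eq:sum}.

\paragraph{Step 3: the incumbent.} By \eqref{eq:sum} there is a deterministic
$t\in[T_0,n]$ with $\|m_t\|_{3/2}\lesssim n^{-1/2}$. We have
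\[
 G_n\le(\xi_t-f^*)_++\sup_{u\ge t}(\xi_u-\xi_t).
\]
Put $v=\lambda/(2\sqrt n)$. By Lemma~\ref{lem:basic}(c), the second term exceeds
$v$ with probability $\lesssim1/\lambda$. By Lemma~\ref{lem:basic}(a),
$v/m_t\lesssim\lambda$. So Lemma~\ref{lem:cert} and H\"older's inequality give
\[
 \Pb(\xi_t-f^*>v)\le\E[V_v\psi(v/m_t)]
 \lesssim\frac{\log^a(e+\lambda)}v\,\|V_v\|_3\|m_t\|_{3/2}\lesssim\psi(\lambda).
\]
This proves \eqref{eq:G}. \qed

\section{Cumulative regret bound proofs}
\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}}
For $T\le T_0$ use $R_T\le2BT_0$ and Markov's inequality. For $T>T_0$,
\eqref{eq:split} gives $R_T\le A+\sum_{t=T_0}^{T-1}G_t$, where
\[
 A=2BT_0+\sum_{t=T_0}^{T-1}\big(|f(x_{t+1})-\mu_t(x_{t+1})|+(g_t)_+\big).
\]
By Lemma~\ref{lem:basic}(a) and (b), $s_t+(g_t)_+\lesssim T^{1/4}s_t^{3/2}$. So
\eqref{eq:sum} gives $\E A\lesssim\sqrt T$, and
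$\Pb(A>\lambda\sqrt T)\lesssim1/\lambda$.

Put $n_j=2^jT_0$, let $J$ be the largest $j$ with $n_j\le T$, and put
$\lambda_j=2^{(J-j)/4}\lambda$. By \eqref{eq:G}, outside an event of probability
$\lesssim\sum_{j\le J}\psi(\lambda_j)\lesssim\psi(\lambda)$,
\[
 \sum_{t=T_0}^{T-1}G_t\le\sum_{j\le J}n_jG_{n_j}
 \le\sum_{j\le J}\lambda_j\sqrt{n_j}\le7\lambda\sqrt T.
\]
Thus $\Pb(R_T>8\lambda\sqrt T)\lesssim\psi(\lambda)$. Rescaling $\lambda$ proves
the tail bound. The second statement follows by taking $\lambda$ to be a large
multiple of $\delta^{-1}\log^a(e/\delta)$.

For the corollary, the moment bound follows by integration. For the mean,
integrate the tail up to $\lambda=T$, and note that
$\E[R_T\one\{R_T>T^{3/2}\}]\le T^{-3/2}\E R_T^2\le4\sqrt T\,\E B^2$. For the
almost sure bound, apply the Borel--Cantelli lemma with $T=2^n$ and
$\lambda=n\log^{a+2}n$, and use that $R_T$ is nondecreasing. \qed

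\subsection{Proof of Proposition~\ref{prop:lower}}
Let $C$ contain the ball of radius $2\rho$ about $x_0$. Let $\mathcal G$ be the
set of $C^2$ functions $F$ on $[-1,r+1]^d$ that satisfy
$I\preceq\nabla^2F\preceq3I$ and have a critical point $x_F$ with
$|x_F-x_0|\le\rho$. This set contains a $C^2$ neighborhood of $|x-x_0|^2$. That
function lies in the $C^2$ closure of $\Hk$ on this cube, so $\mathcal G$ has
prior probability $p>0$.

Put $h=(\sigma^2/T)^{1/4}$, and take $T$ so large that $h\le\min\{1,\rho\}$.
Draw $F$ from the prior, and set $f_0=F$ and $f_1=F(\cdot-he_1)$. By
stationarity, both have the prior law. Fix $F\in\mathcal G$, and let $P_i$ be
the law of the run on $f_i$. Define
\[
 A=\Big\{\sum_{t\le T}|x_t-x_F|^2\le Th^2/4\Big\}.
\]
On $A^c$ the regret for $f_0$ is at least $Th^2/8=\sigma\sqrt T/8$. On $A$, the
triangle inequality gives $\sum_t|x_t-x_F-he_1|^2\ge Th^2/4$, so the same bound
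holds for $f_1$.

We have $|f_0(x)-f_1(x)|\le3h(|x-x_F|+h)$ on $C$. Hence
$V=\sigma^{-2}\sum_t(f_0(x_t)-f_1(x_t))^2$ is at most $21$ on $A$. The Gaussian
likelihood ratio $\mathcal L=dP_0/dP_1$ satisfies
$E_{P_1}[\mathcal L^2e^{-V}]=1$. By Cauchy--Schwarz,
$P_0(A)^2\le e^{21}P_1(A)$, and so $P_0(A^c)+P_1(A)\ge e^{-21}/4$. Averaging
over $F$ gives $2\,\Pb(R_T\ge\sigma\sqrt T/8)\ge pe^{-21}/4$. \qed

\subsection{Proof of Lemma~\ref{lem:second}}
In this proof constants may depend on $\Gamma$ and $\gamma$, and $n$ is large.
Let $I_t$ indicate that $t$ is one of the first $\lceil T^{3\eta}\rceil$
$\Delta$-explorations. It is $\F_t$-measurable. Write
$Y=Y_{n,\Delta}=\sum_tI_t$, and put
\[
 \zeta=\xi_T-\frac\Delta n,\quad A_t=\{f(x_{t+1})<\zeta\},\quad
 \pi_t=\Pb_t(A_t),\quad\bar\pi=\frac n{\Delta\sqrt T},\quad
 H=\sum_{t=T}^{2T-1}\frac{I_t\one_{A_t}}{\pi_t}.
\]
Then $\E H=\E Y$.

\paragraph{Step 1: one round.} Let $I_t=1$ and $z_t=g_t/s_t$. We have
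$m_t=g_t\bar\tau(z_t)$ and $T^{-1/2}\lesssim m_t\le T^{-1/4}$. By
\eqref{eq:mills},
\begin{equation}\label{eq:zt}
 \tfrac13\log T\le z_t^2\le2\log T.
\end{equation}
Also $\Delta/(2n)\le\xi_t-\zeta\le2\Delta/n$. Therefore
\begin{equation}\label{eq:pi}
 \pi_t\ge\Phi\big(-z_t(1+2/n)\big)\gtrsim\frac{\phi(z_t)}{z_t}
 \gtrsim z_t^2\,\bar\tau(z_t)\gtrsim\frac{nm_t}\Delta\gtrsim\bar\pi.
\end{equation}

\paragraph{Step 2: two rounds.} Fix $j$. We show that, on $\{I_j=1\}$,
\begin{equation}\label{eq:pair}
 \E_j\sum_{t>j}I_t\,\frac{\Pb_t(A_j\cap A_t)}{\pi_t}
 \lesssim\frac{\pi_j}{\Delta^2\bar\pi}.
\end{equation}
The process $p_t=\Pb_t(A_j)$, $t\ge j$, is a positive martingale with
$p_j=\pi_j$. Let $t>j$ and $I_t=1$. Because $x_{t+1}$ maximizes EI,
\[
 m_t\ge EI_t(x_{j+1})\ge(\xi_t-\zeta)p_t\ge\Delta p_t/(2n).
\]
Hence $p_t<\frac12$. By \eqref{eq:pi}, also $p_t\lesssim\pi_t$, and so
\begin{equation}\label{eq:geo}
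 \pi_t\gtrsim\sqrt{\bar\pi\,p_t}.
\end{equation}
Under $\Pb_t$ there are independent standard normals $Z_1,Z_2$, and
$\F_t$-measurable $z>0$ and $\rho\in[-1,1]$, such that
\[
 A_j=\{Z_1>z\},\qquad
 \mu_t(x_{t+1})-f(x_{t+1})=s_t\big(\rho Z_1+\sqrt{1-\rho^2}\,Z_2\big).
\]
Call such a round $t$ \emph{linked} if $\rho s_tz\ge\Delta/3$.

Suppose $t$ is not linked. On $A_t$ the last displayed expression exceeds
$\Delta$. So on $A_j\cap A_t$, one of $Z_1-z$ and $|Z_2|$ exceeds
$\Delta/(3s_t)\ge z_t/6$. Since $\Pb(Z_1>z+u\mid Z_1>z)\le e^{-u^2/2}$ for
$u\ge0$, \eqref{eq:zt} gives
\[
 \Pb_t(A_t\mid A_j)\le3e^{-z_t^2/72}\le3T^{-3\eta}.
\]
These rounds thus contribute to \eqref{eq:pair} at most a constant times
\[
 \frac{T^{-3\eta}}{\bar\pi}\,\E_j\sum_{t>j}I_tp_t
 =\frac{T^{-3\eta}}{\bar\pi}\,\E_j\Big[\one_{A_j}\sum_{t>j}I_t\Big]
 \lesssim\frac{\pi_j}{\bar\pi}.
\]

Suppose $t$ is linked. The event $\{y_{t+1}<\mu_t(x_{t+1})\}$ has probability
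$\frac12$ under $\Pb_t$. Under $\Pb_t(\cdot\mid A_j)$ its probability is at
least $\Phi\big(\Delta/(3\sqrt{1+\sigma^2})\big)\ge\frac12+c\Delta$. On
$\F_{t+1}$, the density of the second measure with respect to the first is
$\mathcal L=p_{t+1}/p_t$. By Cauchy--Schwarz,
\[
 \Delta^2\lesssim(\E_t|\mathcal L-1|)^2\le8\big(1-\E_t\sqrt{\mathcal L}\big).
\]
So the nonnegative supermartingale $\sqrt{p_t}$ has expected decrement
$\gtrsim\Delta^2\sqrt{p_t}$ at every linked round. It follows that
$\E_j\sum_{t\text{ linked}}\sqrt{p_t}\lesssim\Delta^{-2}\sqrt{\pi_j}$. By
\eqref{eq:geo}, each term of \eqref{eq:pair} is at most
$p_t/\pi_t\lesssim\sqrt{p_t/\bar\pi}$. The linked rounds therefore contribute
$\lesssim\Delta^{-2}\sqrt{\pi_j/\bar\pi}\lesssim\Delta^{-2}\pi_j/\bar\pi$. This
proves \eqref{eq:pair}.

\paragraph{Step 3: from improvement to regret.} Expanding the square and using
\eqref{eq:pi} and \eqref{eq:pair},
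\[
 \E H^2=\E\sum_j\frac{I_j}{\pi_j}
 \Big(1+2\sum_{t>j}I_t\frac{\Pb_t(A_j\cap A_t)}{\pi_t}\Big)
 \lesssim\frac{\E Y}{\Delta^2\bar\pi}.
\]
By Cauchy--Schwarz, $\Pb(H>0)\gtrsim\Delta^2\bar\pi\,\E Y$. If $H>0$, then
$\xi_T-f^*>\Delta/n$. Both incumbents satisfy $\mu_T(x_t)\ge\xi_T$ for
$t\le T$, so
\[
 R_T\ge T(\xi_T-f^*)+\sum_{t\le T}\big(f(x_t)-\mu_T(x_t)\big).
\]
The posterior covariance of the sampled values is
$\sigma^2\bK_T(\bK_T+\sigma^2I)^{-1}\preceq\sigma^2I$. Under $\Pb_T$, the last
sum is thus centered normal with variance at most $\sigma^2T$. Hence
\[
 \Pb\Big(R_T\ge\frac{T\Delta}{2n}\Big)
 \ge c\Delta^2\bar\pi\,\E Y-\exp\Big(-\frac{T\Delta^2}{8n^2\sigma^2}\Big).
\]
For large $n$ we have $T\Delta/(2n)\ge T^{1-\gamma}$. Multiply by
$\sqrt T\Delta/(2n)$. The left side becomes at most $\kappa_n-1$, and the
exponential term becomes at most $1$. So $\kappa_n\gtrsim\Delta^2\,\E Y$. \qed

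\subsection{Proof of Theorem~\ref{thm:heavy} and Corollary~\ref{cor:sharp}}
Put $T=2^n$, $M=\lceil2/\eta\rceil$ and $S_n=\sum_{t\le T}r_t^M$. We bound $S_n$
from above by Lemma~\ref{lem:second} and from below by \eqref{eq:var}. Let
$\bar B=\max\{B,\sup_t\E_tB\}$, which is in $L^2$ by Doob's inequality. Below,
$c'$ and $K'$ are positive finite random variables that do not depend on $n$.

\paragraph{Step 1: almost sure behavior.} Integrating \eqref{eq:G} and using
$G_T\le2\bar B$ gives $\E G_T\lesssim T^{-1/2}n^{a+1}$. For $t\ge T$ we have
$m_t\le\E_tG_T$. By Doob's maximal inequality and the Borel--Cantelli lemma,
almost surely $G_T\le T^{-1/3}$ and $\sup_{t\ge T}m_t\le T^{-1/3}$ for all large
$n$. Borel--Cantelli also gives
\[
 |f(x)-\mu_t(x)|\le2\sqrt{\log t}\,\sigma_t(x)\qquad
 \text{for }x\in\{x_t^+,x_{t+1}\}\text{ and all large }t.
\]
In particular $f^*-\xi_t\lesssim\sqrt{\log t}\,m_t$, by
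Lemma~\ref{lem:basic}(a). So, almost surely, for large $n$ and all
$t\in[T,2T)$,
\begin{equation}\label{eq:as}
 m_t\le T^{-1/4},\qquad|\xi_t-f^*|\le\tfrac12T^{-1/4}.
\end{equation}
For these $t$, apply \eqref{eq:z} with $\zeta=\xi_t$ and
$b=\max\{\mu_t(x)-\xi_t,T^{-\eta}\}$. As in \eqref{eq:zt}, it gives
$\sigma_t(x)\le2b/\sqrt{\log T}$ for all $x\in C$. With \eqref{eq:split}, we
conclude that
\begin{equation}\label{eq:as2}
 r_{t+1}\le7\max\{g_t,T^{-\eta}\},\qquad\max_C\sigma_T^2\le K'/n.
\end{equation}

\paragraph{Step 2: upper bound on $S_n$.} Fix an integer $\Gamma\ge1$, and let
$\Delta$ range over the $\Oh(n)$ values $2^iT^{-\eta}\le\Gamma$, $i\ge0$.
Corollary~\ref{cor:upper} gives $\kappa_n\lesssim n^{a+1}$. By
Lemma~\ref{lem:second},
$\Pb(Y_{n,\Delta}\ge T^{3\eta})=\Oh(n^{a+1}T^{-\eta})$. So, almost surely, for
large $n$ each $Y_{n,\Delta}$ counts all the $\Delta$-explorations.

On the event $\{2\bar B\le\Gamma\}$ we have $g_t\le\Gamma$. By \eqref{eq:as},
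every $t\in[T,2T)$ with $g_t\ge T^{-\eta}$ is then a $\Delta$-exploration for
one of these $\Delta$. By \eqref{eq:as2}, for large $n$,
\[
 S_{n+1}-S_n\le U_n:=7^M\Big(T^{-1}+\sum_\Delta(2\Delta)^MY_{n,\Delta}\Big).
\]
Since $M>2$, Lemma~\ref{lem:second} gives $\E U_n=\Oh(\kappa_n)$. Apply Fatou's
lemma to $\sum_{i\le n}U_i/\sum_{i\le n}\kappa_i$, and take the union over
$\Gamma$. We obtain
\begin{equation}\label{eq:budget}
 \liminf_{n\to\infty}\frac{S_n}{\kappa_1+\dots+\kappa_n}<\infty
 \qquad\text{almost surely.}
\end{equation}

\paragraph{Step 3: lower bound on $S_n$.} By \eqref{eq:var} and \eqref{eq:as2},
almost surely, for all large $n$,
\begin{equation}\label{eq:need}
 c'n\max_Cu^2\le\|u\|_\Hk^2+\sigma^{-2}\sum_{t\le T}u(x_t)^2
 \qquad\text{for every }u\in\Hk.
\end{equation}
The values of $f$ at two fixed interior points of $C$ differ almost surely. So
there is a random closed cube $Q\subset C$, of positive side, on which $f>f^*$.
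At most $K'S_n$ of the first $T$ samples lie in $Q$.

\emph{Mat\'ern kernels.} Choose $h$ with $K_1^2h^{-2\nu}=c'n/2$. For large $n$,
the cube $Q$ contains the disjoint supports of at least
$c\operatorname{vol}(Q)h^{-d}$ bumps $\chi_j$. By \eqref{eq:bump} and
\eqref{eq:need}, each support contains at least $c'\sigma^2n/2$ samples. Hence
$\liminf_nS_n/n^{1+d/(2\nu)}>0$. By \eqref{eq:budget}, $\kappa_n$ is not
$o(n^{d/(2\nu)})$. This proves both claims for these kernels.

\emph{The SE kernel.} Apply Lemma~\ref{lem:geom}(a) with $\rho=2^{-i}$ and
$v=\rho^{2d+2}$, and use Borel--Cantelli. Almost surely the minimizer $x^*$ is
unique and $|x-x^*|^{2d+2}\le K'(f(x)-f^*)$ on $C$. Put
\[
 u_0(x)=|x-x^*|^{(2d+2)M}e^{-|x|^2/2\ell^2}.
\]
Then $u_0>0$ on $Q$, and $\one_Q+u_0^2\le K'(f-f^*)^M$ on $C$.

Fix an integer $J$. Take continuous functions $\varphi_1,\dots,\varphi_J$ with
range $[0,1]$ and disjoint supports in $Q$. Each $\varphi_i/u_0$, extended by
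zero, is continuous on $C$. By the Weierstrass theorem there are polynomials
$P_i$ such that $u_i=P_iu_0\in\Hk$ satisfies
$|u_i-\varphi_i|\le\min\{\frac12,J^{-1/2}u_0\}$ on $C$. Then
$\max_Cu_i^2\ge\frac14$ and $\sum_{i=1}^Ju_i^2\le2(\one_Q+u_0^2)$ on $C$.
Summing \eqref{eq:need} over $i$ gives
\[
 c'Jn/4\le\sum_{i=1}^J\|u_i\|_\Hk^2+K'S_n,
\]
where $c'$ and $K'$ do not depend on $J$. Let $n\to\infty$ and then
$J\to\infty$. We get $S_n/n\to\infty$. By \eqref{eq:budget}, $\kappa_n$ is
unbounded. This completes the proof of Theorem~\ref{thm:heavy}.

\paragraph{The corollary.} Theorem~\ref{thm:heavy} shows that $\E R_T/\sqrt T$
is unbounded. With Corollary~\ref{cor:upper}, this gives the first two claims.
For the third, $R_T\le2TB$ and Borell--TIS give
\[
 \E\big[R_T\one\{R_T\ge T^{1-\gamma}\}\big]
 \le4T\sqrt{\log T}\;\Pb(R_T\ge T^{1-\gamma})
 +2T\,\E\big[B\one\{B>2\sqrt{\log T}\}\big],
\]
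where the last term is $o(1)$. By Theorem~\ref{thm:heavy},
$\sqrt{T\log T}\,\Pb(R_T\ge T^{1-\gamma})$ is unbounded. \qed

\end{document}
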